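# Unimodal Bandits on Large Graphs: Asymptotic Optimality with a Near-Optimal Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian and Bernoulli bandits whose means are unimodal on a graph with $n$ arms and maximum degree $d$. Known asymptotically optimal strategies pay an additive term, or burn-in, whose explicit bounds are at least linear in $n$. We determine the optimal worst-case burn-in up to logarithmic factors. Suppose that the degree is bounded, the means lie in $[0,1]$, and each sub-optimal arm has a neighbour that is better by at least $\gamma$. Then about $\min\{n^{1/6}\gamma^{-2},\gamma^{-3}\}$ pulls outside the neighbourhood of the best arm are necessary and sufficient, where the best earlier bound was $n\gamma^{-2}$. We give the corresponding rates for all degrees $d\ge3$, for unrestricted Gaussian means, and for the regret. One anytime strategy, which does not know $\gamma$, attains all of them and matches the asymptotic lower bound up to $O(\log\log T)$.

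## 1 Introduction

A stochastic bandit is a finite family $\nu=(\nu_a)_{a\in\mathcal A}$ of unknown reward distributions with means $(\mu_a)_{a\in\mathcal A}$. In round $t$, a strategy selects an arm $a_t$ and observes an independent draw $X_t$ from $\nu_{a_t}$. Its regret after $T$ rounds is
$$R(\nu,T)=\mathbb E_\nu\Big[\sum_{t=1}^T(\mu^\star-X_t)\Big],\qquad \mu^\star=\max_a\mu_a .$$
Lai and Robbins (1985) found the optimal coefficient of $\log T$ in the regret. KL-UCB (Cappé et al., 2013) and IMED (Honda and Takemura, 2015) attain it.

**Structured configurations.** Known relations between the means lower this coefficient (Graves and Lai, 1997). Generic strategies that reach the lowered value were given by Combes et al. (2017) and Degenne et al. (2020). Réveillard and Combes (2025) treat multimodal means.

**Unimodal structure.** We use the model of Yu and Mannor (2011) and Combes and Proutiere (2014). The arms are the vertices of a known graph $G$ with $n\ge2$ vertices and maximum degree $d$. Write $\mathcal V_a$ for the set of neighbours of $a$, and $\bar{\mathcal V}_a=\mathcal V_a\cup\{a\}$. A configuration is *unimodal* if it has a unique best arm $a^\star$ and its *slope*
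$$\gamma=\min_{a\ne a^\star}\ \max_{b\in\mathcal V_a}(\mu_b-\mu_a)$$
is positive. Rewards are either Gaussian with variance $1$ or Bernoulli with means in $(0,1)$, and the family is known. We call $\nu$ *bounded* if all its means lie in $[0,1]$.

**Goal.** Only the neighbours of $a^\star$ contribute to the optimal coefficient of $\log T$. The size of the graph enters through the additive term, which can dominate for a very long time.

The main theorem of Saber, Ménard and Maillard (2020) shows that IMED-UB and KLUCB-UB are asymptotically optimal, with an additive term
$$34\,d\,n^2\epsilon^{-6}\log(1/\epsilon)+1$$
for each arm. Here $\epsilon$ must be less than a quarter of the smallest difference between any two means, so $\epsilon<\gamma/4$. Their later analysis for exponential families (Saber et al., 2021) has, for each arm, one term of order $d^2\epsilon^{-2}$ and another of order $\sqrt{\log T}$. For OSUB, Combes and Proutiere (2014) bound the pulls of each arm outside $\bar{\mathcal V}_{a^\star}$ by $O(\gamma^{-2})$, for a total of $O(n\gamma^{-2})$. Versions of Thompson sampling also reach the optimal coefficient (Trinh et al., 2020; Wang, 2026, almost surely on a line).

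To our knowledge, no asymptotically optimal strategy has been shown to have a burn-in sublinear in $n$. Yu and Mannor (2011) avoid the factor $n$, but their coefficient of $\log T$ grows with the diameter of $G$. We ask how small the burn-in can be.

**Contributions.** Define
$$D=\max\Big\{1,\ \min\big\{(n/d)^{1/6},(n/d^2)^{1/4}\big\}\Big\},\qquad\text{so that}\qquad dD=\begin{cases}d& n\le d^2,\\ d^{1/2}n^{1/4}& d^2\le n\le d^4,\\ d^{5/6}n^{1/6}& n\ge d^4,\end{cases}$$
and
$$H=\begin{cases} d\,\gamma^{-2}\min\{D,1/\gamma\}&\text{for bounded configurations},\\ dD\,\gamma^{-2}+\sqrt{dn}&\text{in general}.\end{cases}\tag{1}$$

We introduce a strategy, FLOOD-UB, that is asymptotically optimal and makes $O(H\log(eH))$ expected pulls outside $\bar{\mathcal V}_{a^\star}$, summed over all arms and all time (Theorem 3). On bounded configurations, these pulls cost regret $O(\min\{H,\sqrt{nH}\}\log(eH))$. The means need not be distinct. Both bounds are optimal up to logarithmic factors in the worst case over graphs (Theorem 2).

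For bounded degree and bounded means, the optimal burn-in regret is therefore, up to logarithms,
$$\min\{\gamma^{-3},\ n^{1/6}\gamma^{-2},\ n^{7/12}\gamma^{-1}\}.$$

We borrow two ideas from the query complexity of noiseless local search. One is the random warm start of Aldous (1983), which accounts for the term $\sqrt{dn}$. The other is the use of hidden increasing paths in lower bounds (Aldous, 1983; Aaronson, 2006; Brânzei et al., 2024). Noisy hill climbing with a cost independent of $n$ was studied by Nguyen et al. (2019) under a convexity assumption. The exponents $1/6$ and $1/4$ come from combining coarse and fine estimates, and they appear to be new.

**Notations.** Let $\Delta_a=\mu^\star-\mu_a$, and let $N_a(T)$ count the pulls of $a$ up to round $T$. Then $R(\nu,T)=\sum_a\Delta_a\mathbb E_\nu[N_a(T)]$, and $\Delta_a\ge\gamma$ for $a\neq a^\star$. The regret of a collection of pulls is the sum of their gaps.

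$\mathrm{KL}(x|y)$ is the divergence between the distributions with means $x$ and $y$. We set $\mathrm{KL}^+(x|y)=\mathrm{KL}(x|y)$ if $x<y$, and $0$ otherwise. Both families are $1$-sub-Gaussian and satisfy $\mathrm{KL}(x|y)\ge(x-y)^2/2$.

The letters $c,C$ denote positive universal constants that may change between occurrences. In both lines of (1), $H\ge d\max\{1,\gamma^{-2}\}$.

## 2 Regret lower bounds

A strategy is *consistent* if $R(\nu,T)=o(T^\alpha)$ for every $\alpha>0$ and every unimodal $\nu$.

**Proposition 1** (Combes and Proutiere, 2014). *Every consistent strategy satisfies*
$$\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge c(\nu):=\sum_{a\in\mathcal V_{a^\star}}\frac{\Delta_a}{\mathrm{KL}(\mu_a|\mu^\star)}.$$

Our lower bound concerns the arms that do not appear in $c(\nu)$. It does not require consistency.

**Theorem 2** (Lower bounds on the burn-in). *There is a universal $n_0$ with the following property. Let $n\ge n_0$, $3\le d<n$ and $\gamma>0$, and consider one of two settings:*

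1. *bounded Gaussian or Bernoulli configurations, with $\gamma\le1/n_0$ and $H$ given by the first line of (1);*
2. *Gaussian configurations with unrestricted means, with $H$ given by the second line of (1).*

*There is a graph with at most $n$ arms and degree at most $d$ on which every strategy has a unimodal configuration $\nu$ in that setting, of slope at least $\gamma$, such that for all $T\ge H$,*
$$\sum_{a\notin\bar{\mathcal V}_{a^\star}}\mathbb E_\nu[N_a(T)]\ge \frac{cH}{\log(eH)}.$$
*In the first setting, moreover,*
$$\sum_{a\notin\bar{\mathcal V}_{a^\star}}\Delta_a\mathbb E_\nu[N_a(T)]\ge \frac{c\min\{H,\sqrt{nH}\}}{\log^2(eH)}.$$

The proof is in Appendix B. Since $H$ is non-decreasing in $n$, $d$ and $1/\gamma$, the upper bounds below apply to these configurations with the same $H$.

## 3 A strategy for large unimodal graphs

FLOOD-UB alternates between a search, which proposes a candidate arm, and a local learner, which plays in the candidate's neighbourhood.

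The idea of the search is easiest to see for bounded $d$. Estimating $\sqrt n$ random arms to accuracy $D\gamma$ finds an arm whose mean is within $O(D\gamma)$ of the top $\sqrt n$ arms. After $O(D)$ climbing steps, we are safely among these arms. They are connected to $a^\star$, so we can explore them at the same coarse accuracy, and $O(D)$ further steps finish the search. The total cost is about $\sqrt n/(D\gamma)^2+D/\gamma^2$, which is balanced at $D=n^{1/6}$.

### 3.1 The search

Given a budget $\beta\ge2$, set
$$\ell=\log(512\beta^2),\qquad r(m)=\sqrt{2\ell/m},\qquad M_1=\lceil4dD^3\rceil,\qquad M_2=\lceil4\sqrt{dn}\rceil .$$
To *$m$-estimate* an arm $a$ is to pull it $m$ times and record the average $\hat x_a$ of these fresh rewards. Ties are broken in a fixed order. The search maintains a set of arms $\mathcal S$ and a candidate $v$. After Screen, it ignores all arms outside $\mathcal S$, including as neighbours.

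- **Screen.** Start with $\mathcal S=\mathcal A$ and a fixed arm $v$. For each $m=1,2,4,\dots$ with $m\le\beta/n$, do the following. First $m$-estimate all arms of $\mathcal S$. Then let $v$ be the arm with the highest estimate, and delete the arms with $\hat x_a<\hat x_v-4r(m)$.

- **Duel$(w)$.** $\beta$-estimate $v$ and $w$. If $\hat x_w>\hat x_v+2r(\beta)$, replace $v$ by $w$.

- **Sample$(M)$**, skipped if $M>\beta$. Draw $M$ arms independently and uniformly from $\mathcal A$, and $\lfloor\beta/M\rfloor$-estimate those in $\mathcal S$. If there are any, run Duel on the one with the highest estimate.

- **Race$(u)$.** All neighbours of $u$ start active. In phase $m=1,2,4,\dots$, $m$-estimate $u$ and the active arms, and let $w$ have the highest estimate. If $\hat x_w>\hat x_u+4r(m)$, return $w$. Otherwise, deactivate the neighbours $b$ with $\hat x_b<\hat x_w-2r(m)$.

- **Climb.** Repeat $v\leftarrow\mathrm{Race}(v)$, and interrupt after $\beta$ pulls in total.

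- **Flood**, skipped if $M_2>\beta$. Each estimate here uses $\lfloor\beta/M_2\rfloor$ pulls. Estimate $v$. Then repeat: among the estimated arms that have an unestimated neighbour, take the one with the highest estimate, and estimate one such neighbour. Stop when $M_2$ arms have been estimated or no such neighbour remains. Run Duel on the arm with the highest estimate.

> **Algorithm 1: Search$(\beta)$.** Run Screen, Sample$(M_1)$, Sample$(M_2)$, Climb, Flood and Climb, in this order. Return $v$.

A search makes between $\beta$ and $13\beta$ pulls. Screen and Race are forms of successive elimination (Even-Dar et al., 2006).

### 3.2 The FLOOD-UB strategy

Each arm $v$ has a local learner $\mathcal L_v$. This learner keeps its own step counter $s$, counts $N_a$ and empirical means $\hat\mu_a$, based only on its own pulls. Put
$$f(s)=\log s+4\log\log s,\qquad \rho_s(m)=\sqrt{8\log(s)/m}.$$

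In its *initial* steps, $\mathcal L_v$ pulls each arm of $\bar{\mathcal V}_v$ once. At a later step $s$, it computes $\theta=\hat\mu_v-\rho_s(N_v)$ and calls $b\in\mathcal V_v$ a *challenger* if
$$N_b\,\mathrm{KL}^+(\hat\mu_b|\theta)\le f(s).$$

- If there is no challenger, the step is *confident*, and the learner pulls $v$.
- Otherwise, it selects a challenger $b$. It pulls $b$ if $N_b<N_v$, and $v$ if not.

The threshold is of KL-UCB type, and the choice between $b$ and $v$ resembles the rule of Gabillon et al. (2012). Steps that are not confident, including the initial ones, are *doubtful*. The *balance* of the learner is its number of doubtful steps minus its number of confident steps.

> **Algorithm 2: FLOOD-UB.** In episode $k=1,2,\dots$, compute $v_k=\mathrm{Search}(2^k)$. Then start $\mathcal L_{v_k}$, or resume it where it last stopped, and run it until its balance exceeds $2^k$.

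### 3.3 Asymptotic optimality and burn-in of FLOOD-UB

**Theorem 3** (Upper bounds). *Run FLOOD-UB on a unimodal Gaussian or Bernoulli configuration $\nu$. There are numbers $B_a\ge0$ with*
$$\sum_{a\in\mathcal A}B_a\le C\,H\log(eH)$$
*such that, for all $T\ge3$ and all $0<\epsilon\le\min\{\gamma,1\}/2$,*
$$\mathbb E_\nu[N_a(T)]\le\frac{\log T+4\log\log T}{\mathrm{KL}(\mu_a|\mu^\star-\epsilon)}+\frac{C\log(d/\epsilon)}{\Delta_a^2}+2+B_a\qquad\text{for }a\in\mathcal V_{a^\star},$$
$$\mathbb E_\nu[N_a(T)]\le B_a\qquad\text{for }a\notin\bar{\mathcal V}_{a^\star}.$$
*If $\nu$ is bounded, then also*
$$\sum_a\Delta_aB_a\le C\min\{H,\sqrt{nH}\}\log(eH)\qquad\text{and}\qquad R(\nu,T)\le C\sqrt{nT\log T}.$$

**Corollary 4** (Asymptotic optimality). *For every unimodal $\nu$, FLOOD-UB satisfies*
$$R(\nu,T)\le c(\nu)\log T+O_\nu(\log\log T).$$

*Proof.* Take $\epsilon=\min\{\gamma,1\}/(2\log T)$. The map $y\mapsto1/\mathrm{KL}(\mu_a|y)$ is smooth at $\mu^\star$, so replacing $\mu^\star-\epsilon$ by $\mu^\star$ changes the first term by $O_\nu(1)$. ∎

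## 4 FLOOD-UB finite time analysis

We first derive inequalities that the strategy enforces when its estimates are accurate. They imply that a search with budget of order $H\log(eH)$ usually returns $a^\star$. We then show that wrong candidates are dropped quickly and that $a^\star$ is eventually kept.

### 4.1 Notations

Give each search and each local learner its own independent reward sequences and randomness. This does not change the law of the process. It defines $v_1,v_2,\dots$ and the uninterrupted run of each $\mathcal L_v$ as independent random objects, whether or not they are used.

For a search, let $\mathcal E$ be the event that every completed $m$-estimate is within $r(m)$ of the true mean. There are at most $16\beta$ estimates, and each fails with conditional probability at most $2e^{-\ell}$. Hence
$$\mathbb P(\mathcal E^c)\le1/(16\beta).\tag{2}$$
Let $K(x)$ be the number of arms with mean strictly above $x$.

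For a learner $\mathcal L_v$, let $\hat\mu_a^m$ be the average of its first $m$ rewards from $a$. A non-initial step $s$ is *good* if $|\hat\mu_a^m-\mu_a|\le\rho_s(m)$ for all $a\in\bar{\mathcal V}_v$ and all $m\le s$, and *bad* otherwise. Such a step has $s>|\bar{\mathcal V}_v|\ge2$, so it is bad with probability at most $2s^2\cdot s^{-4}$. The total number $F$ of bad steps therefore satisfies $\mathbb E[F]\le1$.

### 4.2 Strategy-based empirical bounds

**Lemma 5** (Races). *Assume $\mathcal E$. A race from $a^\star$ never returns. Let $u\ne a^\star$, and suppose that $\mathcal S$ contains a best neighbour of $u$ in $G$. Then Race$(u)$ can only return an arm $w$ with $\mu_w>\mu_u+\gamma/2$. Whether or not it is interrupted, it pulls each $b\in\bar{\mathcal V}_u$ at most*
$$1+\frac{288\,\ell}{\max\{\gamma,|\mu_b-\mu_u|\}^2}$$
*times.*

*Proof.* An arm $w$ returned in phase $m$ has $\mu_w-\mu_u>2r(m)$. This proves the first claim.

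Let $b^\star\in\mathcal S$ be a best neighbour of $u$, and let $g=\mu_{b^\star}-\mu_u\ge\gamma$. The arm $b^\star$ is never deactivated. So a returned arm satisfies $\mu_{b^\star}-\mu_w\le2r(m)<\mu_w-\mu_u$, which gives $\mu_w-\mu_u>g/2$.

If phase $m$ ends without a return, then $g\le6r(m)$, and each arm $b$ that stays active has $\mu_{b^\star}-\mu_b\le4r(m)$. Hence every arm $b$ pulled in phase $2m$ satisfies $\max\{\gamma,|\mu_b-\mu_u|\}\le6r(m)$. An arm whose last phase is $2m$ is pulled at most $4m$ times. The bound follows. ∎

**Lemma 6** (Monotonicity and regret of a search). *On $\mathcal E$, from the end of Screen onwards, $\mu_v$ never decreases and $\mathcal S$ contains every arm with mean at least $\mu_v$. After Duel$(w)$, we have $\mu_v\ge\mu_w-4r(\beta)$.*

*If $\nu$ is bounded and $v$ is the returned arm, then*
$$\mathbb E[\text{regret of the search}]+\beta\,\mathbb E[\Delta_v]\le C\sqrt{n\beta\ell}.\tag{3}$$

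*Proof.* If $\beta<n$, then $\mathcal S=\mathcal A$. Otherwise, let $m_0\ge\beta/(2n)$ be the last phase of Screen. On $\mathcal E$, an arm with $\Delta_a\le2r(m_0)$ has estimate at least $\mu^\star-3r(m)$ in each phase $m$, so it is never deleted. In particular $a^\star$ survives, and Screen ends with $\Delta_v\le2r(m_0)$. This proves the claim about $\mathcal S$ at the end of Screen.

A duel changes $v$ only to a better arm, and it keeps $v$ only if $\mu_w\le\mu_v+4r(\beta)$. By Lemma 5, races also only improve $v$. The first paragraph of the lemma follows by induction.

If $\beta<n$, the left side of (3) is at most $C\beta\le C\sqrt{n\beta}$. Suppose $\beta\ge n$. On $\mathcal E$, every arm that survives phase $m$ of Screen has $\Delta_a\le6r(m)$. Summing over the phases, the regret of Screen is at most
$$n+\sum_{m<m_0}12\,nm\,r(m)\le C\sqrt{n\beta\ell}.$$
All later pulls, and the returned arm, have gap at most $6r(m_0)\le12\sqrt{n\ell/\beta}$. By (2), the event $\mathcal E^c$ contributes $O(1)$. ∎

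**Lemma 7** (Cost of climbing). *Assume $\mathcal E$. Consider a Climb started at $v$, and its races from sub-optimal arms. Fix $x\in\mathbb R$ and put $y=(x-\mu_v)^+/\gamma$.*

*(a) There are at most $1+2y+K(x)$ such races. If $\nu$ is bounded, there are at most $2/\gamma$.*

*(b) The first $J$ of them use at most $CdJ(1+\ell\gamma^{-2})$ pulls.*

*(c) The first $J$ of them use at most $CdJ+C\ell\gamma^{-2}\big(d(1+y)+K(x)\big)$ pulls.*

*Proof.* Let $u_1,u_2,\dots$ be the starting arms of these races. Their means increase by more than $\gamma/2$ each time and are at most $\mu^\star-\gamma$. This gives (a). Part (b) is immediate from Lemma 5.

For (c), the terms "$1$" in Lemma 5 add up to at most $(d+1)J$. For each of the $K(x)$ arms $b$ with $\mu_b>x$, the spacing of the $\mu_{u_j}$ gives
$$\sum_j\max\{\gamma,|\mu_b-\mu_{u_j}|\}^{-2}\le C\gamma^{-2}.$$
Race $j$ involves at most $d+1$ arms $b$ with $\mu_b\le x$, and these satisfy $|\mu_b-\mu_{u_j}|\ge\mu_{u_j}-x$. The same spacing gives
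$$\sum_j\max\{\gamma,\mu_{u_j}-x\}^{-2}\le C\gamma^{-2}(1+y).$$
Adding the three contributions proves (c). ∎

**Lemma 8** (Empirical upper bounds for a local learner). *Suppose that $\mathcal L_v$ selects a challenger $b$ with $\mu_b<\mu_v$ at a good step $s$. Then the count of the arm it pulls is*
$$\min\{N_b,N_v\}\le128\log(s)/(\mu_v-\mu_b)^2.\tag{4}$$
*If $\nu$ is bounded, the expected regret of the first $s$ steps of $\mathcal L_v$ is at most*
$$s\Delta_v+C\sqrt{ds\log(es)}.\tag{5}$$

*Proof.* Since $f(s)\le4\log s$, a challenger satisfies $\theta-\hat\mu_b\le\rho_s(N_b)$. At a good step, $\theta\ge\mu_v-2\rho_s(N_v)$ and $\hat\mu_b\le\mu_b+\rho_s(N_b)$. Thus $\mu_v-\mu_b\le4\rho_s(\min\{N_b,N_v\})$, which is (4).

Let $N_b'$ count the pulls of $b$ at good steps up to $s$. By (4), $(\mu_v-\mu_b)^+N_b'\le\sqrt{128N'_b\log s}$. By Cauchy–Schwarz, these terms sum to at most $\sqrt{128\,ds\log s}$. Beyond $s\Delta_v$, the initial and bad steps add at most $\min\{d,s\}+F$. This proves (5). ∎

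### 4.3 Reliable candidates

**Lemma 9** (Reliable search). *If $\beta\ge\beta_0:=C_1H\log(eH)$, where $C_1$ is a large universal constant, then Search$(\beta)$ returns $a^\star$ with probability at least $7/8$.*

*Proof.* By the choice of $C_1$, we have $\beta\ge C_0\ell H$ with $C_0$ as large as needed. In particular, $4r(\beta)<\gamma$.

Put $q_1=n/(dD^3)$ and $q_2=\sqrt{n/d}$. Let $x_i$ be the $\lceil q_i\rceil$-th largest mean, counted with multiplicity. Then $K(x_i)\le q_i$, and at least $q_i$ arms have mean at least $x_i$. Since $M_iq_i\ge4n$, Sample$(M_i)$, if it is run, misses all these arms with probability at most $e^{-4}$.

Assume that $\mathcal E$ holds and that neither sample misses. This has probability at least $1-1/32-2e^{-4}>7/8$. If $M_i\le\beta$, then Lemma 6 shows that after Sample$(M_i)$,
$$\mu_v\ge x_i-2r_i-\gamma,\qquad\text{where } r_i:=r(\lfloor\beta/M_i\rfloor)\le2\sqrt{\ell M_i/\beta}.\tag{6}$$
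Here we used that a drawn arm outside $\mathcal S$ is already worse than $v$.

By monotonicity, it suffices to show that $v=a^\star$ at some point after Screen. A Climb that fails to reach $a^\star$ spends all its $\beta$ pulls on races from sub-optimal arms.

*Case 1: $\nu$ is bounded and $1/\gamma\le D$.* Here $H=d\gamma^{-3}$. By Lemma 7(a) and (b), those races use at most $C\ell H<\beta$ pulls. So the first Climb reaches $a^\star$.

Outside Case 1, we have $H\ge dD\gamma^{-2}$. We also have $H\ge dD^3$, because either $D<1/\gamma$ or $H\ge\sqrt{dn}\ge dD^3$. Thus $M_1\le\beta$ and $r_1\le D\gamma$. By (6), the first Climb starts with
$$\mu_v\ge x_1-3D\gamma.\tag{7}$$

*Case 2: Case 1 fails and $n<d^4$.* Now $n\le d^2D^4$, so $K(x_1)\le dD$. Let $J$ be the number of races from sub-optimal arms in the first Climb. By (7) and Lemma 7(c), they use at most $CdJ+C\ell H$ pulls. It remains to check that $dJ\le CH$.

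If $\nu$ is bounded, this follows from $J\le2/\gamma$. Otherwise $H\ge\sqrt{dn}$, so $M_2\le\beta$ and $r_2\le\gamma(n/d)^{1/4}$. Then (6) and Lemma 7(a) with $x=x_2$ give $J\le8\sqrt{n/d}$. In both situations, the first Climb reaches $a^\star$.

*Case 3: Case 1 fails and $n\ge d^4$.* Now $M_1=M_2$, $x_1=x_2$ and $r_2\le D\gamma$. By Lemma 7(b), each Climb either reaches $a^\star$ or completes $\lceil12D\rceil$ races, and then gains more than $6D\gamma$. By (7), we may therefore assume that Flood starts with $\mu_v>x_2+2r_2$.

There is an increasing path from $v$ to $a^\star$, and it lies in $\mathcal S$. While $a^\star$ is unestimated, some estimated arm on this path has an unestimated neighbour. That arm's estimate is at least $\mu_v-r_2$. So the arm whose neighbour Flood estimates next has mean at least $\mu_v-2r_2>x_2$.

Suppose that Flood never estimates $a^\star$. Then it estimates $M_2$ arms, each of which is $v$ or a neighbour of an arm with mean above $x_2$. This is impossible, since
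$$1+dK(x_2)\le1+\sqrt{dn}<M_2.$$
So Flood estimates $a^\star$, and after its duel $\Delta_v\le2r_2+\gamma\le3D\gamma$. The second Climb cannot gain $6D\gamma$, so it reaches $a^\star$. ∎

**Lemma 10** (Wrong candidates). *For $v\ne a^\star$, the total number $Z_v$ of confident steps of $\mathcal L_v$ satisfies $\mathbb E[Z_v]\le C$.*

*Proof.* Fix a neighbour $b$ with $\mu_b>\mu_v$. At a good step, $\theta\le\mu_v<\mu_b$. If that step is confident, then $N_b\mathrm{KL}^+(\hat\mu_b|\mu_b)>f(s)$. Lemma 13 in Appendix A gives
$$\mathbb E[Z_v]\le\mathbb E[F]+\sum_{s\ge3}\frac{e\lceil f(s)\log s\rceil}{s\log^4s}\le C.\qquad∎$$

**Lemma 11** (The right candidate). *Let $Y\ge0$ be the supremum of the balance of $\mathcal L_{a^\star}$. Then $\mathbb E[Y]\le CH\log(eH)$. For $T$ and $\epsilon$ as in Theorem 3, the expected number of pulls of $b\in\mathcal V_{a^\star}$ in the first $T$ steps of $\mathcal L_{a^\star}$ is at most*
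$$\frac{f(T)}{\mathrm{KL}(\mu_b|\mu^\star-\epsilon)}+\frac{C\log(d/\epsilon)}{\Delta_b^2}+2.$$

*Proof.* By (4), at most $F+(d+1)(1+128\gamma^{-2}\log s)$ of the first $s$ steps are doubtful. With $A=256(d+1)\gamma^{-2}$, this gives
$$Y\le2F+2(d+1)+\sup_{s\ge1}(A\log s-s)^+\le2F+2(d+1)+A\log^+\!A .$$
This proves the first claim. It also gives the crude bound $\mathbb E[Y]\le C(d/\epsilon)^4$.

The initial pull of $b$ and its pulls at bad steps contribute at most $2$ in expectation. We split the remaining pulls in two.

*Good steps with $\theta<\mu^\star-\epsilon$.* At such a step $s$, we have $2\rho_s(N_{a^\star})>\epsilon$, that is, $N_{a^\star}<32\epsilon^{-2}\log s$. Every confident step pulls $a^\star$, so $N_{a^\star}\ge(s-1-Y)/2$. Since $\log s\le\sqrt s$, we get
$$s\le s_\epsilon:=(1+Y+64\epsilon^{-2})^2.$$
By (4), $b$ is pulled at no more than $128\log(s_\epsilon)/\Delta_b^2$ such steps. By Jensen's inequality, $\mathbb E[\log s_\epsilon]\le C\log(d/\epsilon)$.

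*Steps with $\theta\ge\mu^\star-\epsilon$.* A pull of $b$ when $N_b=m$ requires $m\,\mathrm{KL}^+(\hat\mu_b^m|\mu^\star-\epsilon)\le f(T)$. By Lemma 14 and $\epsilon\le\Delta_b/2$, the expected number of such $m$ is at most $f(T)/\mathrm{KL}(\mu_b|\mu^\star-\epsilon)+48/\Delta_b^2$. ∎

### 4.4 Upper bounds on the numbers of pulls of sub-optimal arms

*Proof of Theorem 3.* Let $B_a$ be the expected number of pulls of $a$, over the infinite horizon, made by the searches and by the learners $\mathcal L_v$ with $v\ne a^\star$. All other pulls are made by $\mathcal L_{a^\star}$, which stays in $\bar{\mathcal V}_{a^\star}$. So Lemma 11 gives both bounds on $\mathbb E_\nu[N_a(T)]$.

Define
$$\kappa=\min\{k:\ v_k=a^\star\text{ and }2^k\ge Y\}.$$
Episode $\kappa$ never ends, so no later episode starts. Let $k_0$ be the first $k\ge1$ with $2^k\ge\max\{\beta_0,Y\}$. By Lemma 9 and independence, $\mathbb P(\kappa\ge k_0+j\mid Y)\le8^{-j}$ for $j\ge0$. With Lemma 11, this gives
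$$\mathbb E[2^\kappa]\le3(\beta_0+\mathbb E[Y])\le CH\log(eH).\tag{8}$$

Suppose $v_k\ne a^\star$. During episode $k$, the balance of $\mathcal L_{v_k}$ is at most $2^k+1$. So its steps in that episode are among its first $2^k+1+2Z_{v_k}$ steps. Charge all of these steps to episode $k$. Whatever $v_k$ is, also charge the pulls of Search$(2^k)$.

This charge depends only on the $k$-th search and on the learners $\mathcal L_v$ with $v\ne a^\star$. The event $\{\kappa\ge k\}$ depends only on $Y,v_1,\dots,v_{k-1}$, so it is independent of the charge. Since $v_k$ is independent of the learners, Lemma 10 bounds the expected number of charged pulls by $C2^k$. Therefore
$$\sum_aB_a\le C\sum_k2^k\,\mathbb P(\kappa\ge k)\le C\,\mathbb E[2^\kappa]\le CH\log(eH).$$

Now let $\nu$ be bounded. The last display also bounds $\sum_a\Delta_aB_a$. By (3), (5) and Lemma 10, the pulls charged to episode $k$ have expected regret at most $C\sqrt{nk2^k}$. Hence
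$$\sum_a\Delta_aB_a\le C\sqrt n\ \mathbb E\big[\sqrt{\kappa2^\kappa}\big]\le C\sqrt{n\,\mathbb E[\kappa]\,\mathbb E[2^\kappa]}\le C\sqrt{nH}\log(eH).$$
The last step uses (8) and $\mathbb E[\kappa]\le\log_2\mathbb E[2^\kappa]$.

Finally, an episode $k$ that starts by round $T$ has $2^k\le2T$. The expected charged regrets of these episodes sum to at most $C\sqrt{nT\log T}$. By (5), $\mathcal L_{a^\star}$ adds at most $C\sqrt{dT\log T}$. ∎

**Remark 12** (Trees). Saber et al. (2020) propose a dichotomic variant of IMED-UB for large trees. On a tree, Theorem 3 holds with $H=d(1+\gamma^{-2})\log_2(2n)$ if the following classical centroid search is appended to Algorithm 1.

Let $\mathcal T$ be the connected component of $v$ in $\mathcal S$. Repeatedly race from a centroid $u$ of $\mathcal T$, and replace $\mathcal T$ by the component of $\mathcal T\setminus\{u\}$ containing the returned arm. Stop after $\beta$ pulls, or if that arm is not in $\mathcal T$. Then run Duel$(u)$.

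On $\mathcal E$, the initial subtree contains $a^\star$ by Lemma 6. The only better neighbour of $u\neq a^\star$ is the next arm towards $a^\star$, so by Lemma 5 every later subtree contains $a^\star$ too. After at most $\log_2n$ races, which cost at most $C\ell H$ pulls, we have $u=a^\star$. The duel then gives $v=a^\star$, because $4r(\beta)<\gamma$. This proves Lemma 9 for the new $H$. The search makes at most $16\beta$ pulls, and the rest of the proof is unchanged.

## Conclusion

Asymptotic optimality in unimodal bandits is compatible with a burn-in of order $H$, up to a logarithm. In the worst case over graphs, no strategy improves on this by more than logarithmic factors.

These factors remain to be determined, and particular graphs, such as trees, can be much easier than the worst case. FLOOD-UB also relies on scheduled searches, although it almost surely runs only finitely many. We do not know whether an index rule without forced exploration, in the spirit of IMED-UB, can achieve the same burn-in. We have not optimized the constants or run experiments.

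## Appendix A. Concentration lemmas

Let $\hat\mu^m$ be the average of $m$ independent rewards with mean $\mu$, from either family.

**Lemma 13** (Garivier and Cappé, 2011; Cappé et al., 2013). *For $x>1$ and any integer $s\ge2$,*
$$\mathbb P\big(\exists m\le s:\ m\,\mathrm{KL}^+(\hat\mu^m|\mu)\ge x\big)\le e\lceil x\log s\rceil e^{-x}.$$

**Lemma 14.** *Let $\mu'=\mu+\delta$ be a mean in the same family, with $\delta>0$. For $x\ge0$,*
$$\sum_{m\ge1}\mathbb P\big(m\,\mathrm{KL}^+(\hat\mu^m|\mu')\le x\big)\le\frac{x}{\mathrm{KL}(\mu|\mu')}+\frac{12}{\delta^2}.$$

*Proof.* Let $\Lambda_m$ be the log-likelihood ratio of $\mu$ against $\mu'$ after $m$ rewards. It is a random walk with drift $I=\mathrm{KL}(\mu|\mu')$, and
$$\Lambda_m=m\big(\mathrm{KL}(\hat\mu^m|\mu')-\mathrm{KL}(\hat\mu^m|\mu)\big)\le m\,\mathrm{KL}^+(\hat\mu^m|\mu').$$
Let $\tau=\inf\{m:\Lambda_m>x\}$. By the strong Markov property, the sum in the lemma is at most
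$$\mathbb E[\tau]-1+\sum_{j\ge1}\mathbb P(\Lambda_j\le0).$$

The quantity $\mathbb E[e^{-\Lambda_1/2}]$ equals $e^{-\delta^2/8}$ for Gaussian rewards. For Bernoulli rewards, it is at most $\sqrt{1-\delta^2}\le e^{-\delta^2/8}$. So the series is at most $8/\delta^2$.

Wald's identity gives $I\,\mathbb E[\tau]=x+\mathbb E[\Lambda_\tau-x]$. For Gaussian rewards, we use the inequality $\mathbb E[\Lambda_\tau-x]\le\mathbb E[(\Lambda_1^+)^2]/I$ of Lorden (1970). It yields $\mathbb E[\tau]\le x/I+1+4/\delta^2$.

For Bernoulli rewards, the overshoot is at most $z=\log\frac{1-\mu}{1-\mu'}$. Since
$$I=\mu\log(\mu/\mu')+(1-\mu)z\ge-\delta+\delta z,$$
we get $z/I\le1/I+1/\delta\le2/\delta^2$, using Pinsker's inequality. Thus $\mathbb E[\tau]\le x/I+2/\delta^2$. ∎

## Appendix B. Proof of Theorem 2

We hide an increasing path in a graph made of many stages. A strategy with few pulls must neglect some stage, and it then learns almost nothing about the rest of the path. Symbols introduced in this appendix are local to it.

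### B.1 A change of measure

Let $\psi(x)=\min\{1,x^2\}$. For Bernoulli rewards, all mean vectors in the next lemma are assumed to have entries in $[1/4,3/4]$.

**Lemma 15.** *Let $\mu$ be a random unimodal mean vector on a fixed graph, taking finitely many values. Let $J,w\ge1$ be integers and let $\eta>0$. Suppose that for each $j\le J$ we have a discrete random variable $\xi_j$, a mean vector $\mu^j$ determined by $\xi_j$, and a deterministic set of arms $\mathcal W_j$. Suppose that no arm lies in more than $w$ of these sets, and that for every arm $a$ and every $j$,*
$$\mathbb E[\psi(\mu_a-\mu_a^j)\mid\xi_j]\le\frac\eta w\mathbf 1\{a\in\mathcal W_j\}+\frac\eta J,\qquad \mathbb P(a\in\bar{\mathcal V}_{a^\star}\mid\xi_j)\le\frac1{32}.$$
*Then, for every strategy and every positive integer $T\le T_0:=J/(600\eta)$, some value of $\mu$ gives at least $T/4$ expected pulls outside $\bar{\mathcal V}_{a^\star}$ by round $T$.*

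*Proof.* Let $\mathcal F$ be the event that at least $T/2$ of the first $T$ pulls lie in $\bar{\mathcal V}_{a^\star}$. Let $\mathcal O_j$ be the event that at most $\tau=2wT/J$ of them lie in $\mathcal W_j$. On every trajectory, at least half of the events $\mathcal O_j$ occur. Hence
$$\mathbb P(\mathcal F)\le2\max_j\mathbb P(\mathcal F\cap\mathcal O_j).$$

Fix $j$. Halt the strategy after round $T$, or just before it exceeds $\tau$ pulls in $\mathcal W_j$. Let $\bar{\mathbb P}$ be the law under which $(\mu,\xi_j)$ has its original distribution but the rewards have means $\mu^j$. Under $\bar{\mathbb P}$, the pulls are independent of $\mu$ given $\xi_j$. So the halted strategy satisfies
$$\Psi:=\bar{\mathbb E}\sum_t\psi(\mu_{a_t}-\mu^j_{a_t})\le\frac{\tau\eta}{w}+\frac{T\eta}J\le\frac1{200}.$$
By Markov's inequality, it makes at least $T/2$ pulls in $\bar{\mathcal V}_{a^\star}$ with $\bar{\mathbb P}$-probability at most $1/16$.

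For the analysis, also stop when an arm with $|\mu_a-\mu_a^j|>1$ is selected, before its reward is seen. Let $\mathcal B$ be the event that this second stop occurs, or that at least $T/2$ pulls in $\bar{\mathcal V}_{a^\star}$ are made before stopping. Then $\mathcal F\cap\mathcal O_j\subset\mathcal B$ and $\bar{\mathbb P}(\mathcal B)\le\Psi+1/16$.

Every reward seen comes from an arm with $\mathrm{KL}(\mu_a^j|\mu_a)\le6\psi(\mu_a-\mu_a^j)$. By the chain rule, the divergence from $\bar{\mathbb P}$ to $\mathbb P$, on $(\mu,\xi_j)$ and the stopped history, is at most $6\Psi$. Pinsker's inequality gives
$$\mathbb P(\mathcal B)\le1/16+\Psi+\sqrt{3\Psi}<1/4.$$
Thus $\mathbb P(\mathcal F)\le1/2$. The claim follows by averaging over $\mu$. ∎

### B.2 Layered graphs with a hidden path

Put $k=d-1\ge2$. Let $\mathbb T$ be a rooted tree with $Q$ leaves, in which all vertices of a given depth have the same number of children, at most $k$. Put $W=kQ$.

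A *cell* has three parts:

- an entry copy of $\mathbb T$, directed towards its root;
- an exit copy of $\mathbb T$, directed away from its root;
- an edge from the entry root to the exit root.

Take $L$ stages, each with $S\ge k$ cells numbered $0,\dots,S-1$. A cell has $W$ exits, numbered $0,\dots,W-1$, with $k$ consecutive numbers at each exit leaf. As in a de Bruijn graph, exit $e$ of cell $x$ in stage $j<L$ is an edge to cell $Wx+e \bmod S$ in stage $j+1$. Each cell of that stage receives exactly $W$ edges, and we attach $k$ of them to each entry leaf. The graph is simple, and its degrees are at most $d$.

Let $o$ be the exit root of cell $0$ in stage $1$. Keep only the vertices reachable from $o$ by a directed path. All such paths to a vertex $a$ have the same length $\lambda(a)$. The graph $G$ is the underlying undirected graph.

Let $\pi$ start at $o$ and follow uniformly random outgoing edges until none is left. Let $o_j$ be the exit root it visits in stage $j$, and let $\xi_j$ be the part of $\pi$ up to $o_j$. Given $\xi_j$, the cell visited in stage $j+i$ is, modulo $S$, a constant plus a uniform element of $\{0,\dots,W^i-1\}$. So each cell of that stage is visited with conditional probability at most
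$$W^{-i}+S^{-1}.\tag{9}$$

Define
$$\varphi(a)=\begin{cases}\lambda(a)&\text{if }a\in\pi,\\ \lambda(o_j)&\text{if $a\notin\pi$ lies in the exit copy of $\mathbb T$ rooted at some }o_j,\\0&\text{otherwise.}\end{cases}$$
For a bonus $\delta\ge0$, set
$$\mu_a=\tfrac12+\gamma\big(2\varphi(a)-\lambda(a)\big)+\delta\,\mathbf 1\{a\text{ is the end of }\pi\}.\tag{10}$$

Along $\pi$, the mean rises by at least $\gamma$ at each step. A vertex off $\pi$ has a predecessor whose $\varphi$ is at least as large, and whose mean is therefore larger by at least $\gamma$. So $\mu$ is unimodal with slope at least $\gamma$. Its best arm is the end of $\pi$, and every other arm has gap at least $\delta$.

Let $\mu^j$ be given by the same formula, with $\pi$ cut at $o_j$ and $\delta=0$. It differs from $\mu$ only on the part of $\pi$ after $o_j$ and in the cells visited after stage $j$.

### B.3 Three constructions

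Fix a large universal integer $h_0$, and then take $n_0$ large in terms of $h_0$.

**Construction A, for $D\ge h_0$.** Let $h=\lfloor\min\{D,1/(8\gamma)\}\rfloor$ in the first setting of Theorem 2, and $h=\lfloor D\rfloor$ in the second. In both, $h\ge h_0$.

Let $p\ge0$ be the least integer with $k2^p\ge h^2$. The root of $\mathbb T$ has $k$ children, and each is the root of a complete binary tree of depth $p$. Thus
$$\max\{k,h^2\}\le Q=k2^p\le2\max\{k,h^2\}.$$
Set
$$L=\Big\lfloor\frac h{4p+8}\Big\rfloor,\qquad S=kh^2L,\qquad n_1=SQL,\qquad\delta=\min\Big\{\frac18,\ \gamma\sqrt{\frac{n_1}{kL}}\Big\}.$$
Then $ch/\log h\le L\le h/8$, $W\ge kh^2$ and $W^2\ge S$.

Attach a complete binary tree of depth $\lceil\log_2L\rceil$ below each exit leaf of stage $L$, and let $\pi$ continue through it. These added vertices belong to the cell of that leaf, and they have $\varphi=0$ off $\pi$. The argument following (10) still applies.

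*Size and range.* Since $D>1$, we have $n=\max\{d^2D^4,dD^6\}$. The cells have at most $4n_1$ vertices in total, and the added trees have at most $4n_1$ more. The number of arms is therefore at most
$$8n_1\le\max\{k^2h^4,kh^6\}\le n.$$
Each stage adds $2p+4$ to $\lambda$, so $0\le\varphi\le\lambda\le h$ everywhere. In the first setting, all means thus lie in $[1/4,3/4]$.

*Hypotheses of Lemma 15.* Take $J=L-2$ and $w=2$, and let $\mathcal W_j$ consist of stages $j$ and $j+1$. We bound $\mathbb E[(\mu_a-\mu_a^j)^2\mid\xi_j]$ according to the stage of $a$.

- Before stage $j$, it is zero.
- In stage $j$, only the exit tree of $o_j$ matters. At depth $i\ge1$, the difference is $2\gamma i$ with probability $1/(k2^{i-1})$, and zero otherwise. The second moment is at most $9\gamma^2/k$.
- In stage $j+1$, (9) gives the bound $(2\gamma h)^2(1/W+1/S)\le8\gamma^2/k$.
- In later stages, a given cell is visited with probability at most $2/S$, and a given arm is $a^\star$ with probability at most $2/n_1$. The second moment is at most
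$$\frac{16\gamma^2h^2}S+\frac{4\delta^2}{n_1}\le\frac{20\gamma^2}{kL}.$$

Finally, $\bar{\mathcal V}_{a^\star}$ lies in the last visited cell, and $2/S\le1/32$. So Lemma 15 applies with $\eta=20\gamma^2/k$. Then $T_0$ is of order $kL\gamma^{-2}$, and
$$T_0\ge\frac{c\,dh}{\gamma^2\log h},\qquad\delta T_0\ge c\min\{T_0,\sqrt{n_1T_0}\}.\tag{11}$$
If $h=\lfloor D\rfloor$, then $n_1=kh^2L^2Q\ge cn/\log^2h$. Otherwise $h=\lfloor1/(8\gamma)\rfloor$, and $n_1\ge kh^2L\ge cT_0$.

**Construction B, for $D<h_0$.** Here $n\le h_0^6d^2$, so $d$ is large. Put
$$k'=\lfloor d/3\rfloor\ge32,\qquad q=\min\{k',\lfloor n/(2k')\rfloor\}.$$
Take a tree whose root has $k'$ children, each with $q$ children of its own. It has at most $n$ vertices and degree at most $d$, and $k'q\ge cn$.

Let $\pi$ be a uniform path from the root to a leaf. Use (10) with $\lambda$ the depth, $\varphi=\lambda\mathbf 1_\pi$ and $\delta=\min\{1/8,\gamma\sqrt q\}$. The claims following (10) hold again, and in the first setting all means lie in $[1/4,3/4]$.

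Take $J=w=1$, a constant $\xi_1$, $\mathcal W_1=\emptyset$ and $\mu^1=\frac12-\gamma\lambda$. An arm other than the root lies on $\pi$ with probability at most $1/k'\le1/32$, and $\bar{\mathcal V}_{a^\star}$ is $\pi$ without its root. Also,
$$\mathbb E[\psi(\mu_a-\mu_a^1)]\le\min\Big\{\frac1{k'},\ \frac{32\gamma^2}{k'}+\frac{2\delta^2}{k'q}\Big\}\le\frac{34\min\{1,\gamma^2\}}{k'}=:\eta.$$
So Lemma 15 applies, with
$$T_0\ge cd\max\{1,\gamma^{-2}\},\qquad \delta T_0\ge c\min\{T_0,\sqrt{nT_0}\}.\tag{12}$$

**Construction C, for the term $\sqrt{dn}$ in the second setting.** Let $\mathbb T$ be a single vertex, so that $W=k$. Put
$$L=\lfloor\sqrt{n/(2k)}\rfloor,\qquad S=kL,\qquad\delta=0.$$
If $L<32$, then $n\le2048d$ and $D<h_0$, so (12) already gives $T_0\ge c\sqrt{dn}$.

Suppose $L\ge32$. The graph has at most $2SL\le n$ arms. Put $w=1+\lceil\log_2L\rceil$, so that $k^w\ge S$. Let $J=L-w$, and let $\mathcal W_j$ consist of stages $j+1,\dots,j+w-1$.

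By (9), given $\xi_j$, a cell in $\mathcal W_j$ is visited with probability at most $2/k$. A later cell is visited with probability at most $2/(kL)\le1/32$, and $\bar{\mathcal V}_{a^\star}$ is the last visited cell. Since $\psi\le1$, Lemma 15 applies with $\eta=2w/k$, and
$$T_0\ge c\sqrt{dn}/\log n.\tag{13}$$

### B.4 Conclusion of the proof

In the first setting, use Construction A or B according to the value of $D$. In the second setting, use that construction or Construction C, whichever has the larger $T_0$. We have $h\le H$, and in the second setting $\log n\le2\log H$. So (11)–(13) give
$$T_0\ge cH/\log(eH).$$
In each construction $T_0\le H$, and $T_0\ge1$ when $n_0$ is large enough.

Apply Lemma 15 at round $\lfloor T_0\rfloor$. It gives a configuration with at least $T_0/8$ expected pulls outside $\bar{\mathcal V}_{a^\star}$. Pull counts do not decrease with time, so the first inequality of Theorem 2 follows.

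Each of these pulls costs at least $\delta$. In the first setting, (11), the bounds on $n_1$, and (12) give
$$\delta T_0\ge\frac{c\min\{H,\sqrt{nH}\}}{\log^2(eH)}.$$
This proves the second inequality. ∎
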